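\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{{\bm x}}
\newcommand{\X}{{\bm X}}
\newcommand{\y}{{\bm y}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Qind}{\mathcal{Q}_{\mathrm{ind}}}
\newcommand{\Qnsd}{\mathcal{Q}_{\mathrm{nsd}}}
\newcommand{\muavg}{\mu_{\mathrm{avg}}}
\newcommand{\mumax}{\mu_{\mathrm{max}}}

\title{On the Validity of Gaffke's Bound\\ under Negative Dependence and Unequal Means}
\author{Claude}
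\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\X=(X_1,\ldots,X_n)$ have non-negative components. Gaffke's lower confidence bound (LCB) is known to be valid for the \emph{largest} marginal mean when the components are \emph{independent}. We relax both restrictions at a single price. Suppose that the law of $\X$ is negatively superadditive dependent, as every product law and every negatively associated law is. Then, whatever the marginals, Gaffke's bound computed at level $\alpha/e$ exceeds the \emph{average} marginal mean with probability at most $\alpha$. On this class, $e$ is the smallest constant that serves for all $n$ and $\alpha$. Under the weaker assumption of negative orthant dependence, no constant serves. The resulting bound is Buehler optimal for its own order up to a factor $e^{1/n}$, and changing the order gains little. On i.i.d.\ data with finite positive variance and at $\alpha=0.05$, it lies asymptotically $2.088$ standard errors below the sample mean, while no bound valid on the whole class can lower that multiplier to $2.06$.
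\end{abstract}

\section{Introduction}

We study one-sided confidence bounds on the average $\muavg=\frac1n\sum_i \EE[X_i]$ of the means of non-negative observations that may be dependent and may have different distributions. This is the setting of stratified sampling, of sampling without replacement, and of many designs with unequal inclusion probabilities. Our model is the class of negatively superadditive dependent (NSD) laws~\cite{hu}, which contains all negatively associated laws. We prove that Gaffke's bound~\cite{gaffke,lmt} at level $\alpha/e$ is a valid $\alpha$-LCB on $\muavg$ over this class, for every sample size and every $\alpha\in(0,1)$. No upper bound on the observations and no moment condition is needed. We then show that little more can be asked. The constant $e$ cannot be lowered uniformly in $n$ and $\alpha$, and the model cannot be enlarged to all negatively orthant dependent laws. Moreover, at every marginal law with finite positive variance, we obtain a limit on the large-sample accuracy of \emph{every} bound valid on the model, whichever way it orders the samples. At the usual levels, Gaffke's bound comes within two percent of that limit.

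The question is prompted by Bissias and Learned-Miller~\cite{blm}, who set up Buehler's theory~\cite{buehler} for arbitrary classes of joint laws and arbitrary parameters. They show that Gaffke's bound is optimal for its own order when the class consists of product laws and the parameter is the maximum marginal mean. Their paper points out that the validity theorem it rests on, due to Vlassis and Thomas~\cite{vt}, needs independence and does not control the average mean. Ming et al.~\cite{ming}, who establish the asymptotic efficiency of the bound for bounded i.i.d.\ data, likewise leave its validity under dependence unsettled.

Earlier results cover parts of our setting. For independent Bernoulli trials with unequal success probabilities, Mattner and Tasto~\cite{mt} found the Buehler bound on the average from Hoeffding's theorem~\cite{hoeffding}; see also Bancal and Sekatski~\cite{bs}. Their results show that Gaffke's bound needs some correction for $\muavg$ even under independence. For sampling without replacement there are intervals tailored to that design~\cite{sr,mtr,spacings}. Under general negative dependence, the standard tools are the comparison of convex functions of a sum with their independent counterparts~\cite{shao} and the validity of products of e-values~\cite{crw}. Neither applies directly to Gaffke's statistic, which is not a function of the sum and adapts to the spread of the sample.

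The proof has two new ingredients. The first is that the negative logarithm of Gaffke's p-value is supermodular, which handles dependence. The second handles unequal means. It is a calibration theorem for two-point marginals in which the statistic is evaluated at an independent \emph{random} threshold, later removed by Jensen's inequality. We owe to Vlassis and Thomas the strategy of reducing to two-point marginals and adding one coordinate at a time to a monotone passage through the cube. We do not use their theorem, which the argument recovers. The facts about exponential sums in Section~\ref{sec:sums} belong to the classical theory of total positivity~\cite{karlin}. The last step, in which a hinge function turns a convex comparison into a tail bound at the cost of a factor $e$, is also familiar~\cite{bentkus,vw}.

\section{Preliminaries}

Write $[n]\coloneqq\{1,\ldots,n\}$ and $a_+\coloneqq\max\{a,0\}$. For a Borel law $Q$ on $\R_+^n$ and $\X\sim Q$, put
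\begin{equation*}
\muavg[Q]\coloneqq\frac1n\sum_{i=1}^n \EE_Q[X_i],
\qquad
\mumax[Q]\coloneqq\max_{i\in[n]}\EE_Q[X_i].
\end{equation*}
Both may be infinite. We denote by $Q^\perp$ the product of the marginals of $Q$, and by $\Qind$ the class of product laws.

\begin{definition}
A measurable statistic $\psi$ is a \emph{$\mathcal{Q}$-valid $\alpha$-LCB} on a parameter $\pi$ if $Q[\psi(\X)>\pi[Q]]\leq\alpha$ for all $Q\in\mathcal{Q}$.
\end{definition}

Since $\muavg\leq\mumax$, validity for the average implies validity for the maximum.

\begin{definition}
A function $H$ on a product of real intervals is \emph{supermodular} if
\begin{equation*}
H(\x\vee\y)+H(\x\wedge\y)\geq H(\x)+H(\y)
\end{equation*}
for all $\x,\y$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Equivalently, the inequality holds whenever $\x$ and $\y$ differ in only two coordinates.
\end{definition}

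\begin{definition}
\label{def:nsd}
A law $Q$ on $\R_+^n$ is \emph{negatively superadditive dependent} if $\EE_Q[H(\X)]\leq \EE_{Q^\perp}[H(\X)]$ for every bounded continuous supermodular $H$. The class of these laws is $\Qnsd$.
\end{definition}

Clearly $\Qind\subseteq\Qnsd$. A law is \emph{negatively associated}~\cite{jp} if any two bounded non-decreasing functions of disjoint sets of coordinates have non-positive covariance. Christofides and Vaggelatou~\cite{cv} proved that every negatively associated law is NSD. We use this fact only to identify examples.

\begin{definition}[Gaffke's Bound]
\label{def:gaffke}
Let $E_0,\ldots,E_n$ be independent standard exponential variables, so that the weights $D_i\coloneqq E_i/(E_0+\cdots+E_n)$ are uniform on the simplex. For $\x\in\R_+^n$, $t\geq0$ and $\alpha\in(0,1)$, define
\begin{align*}
K_t(\x)&\coloneqq\PP\Big[\sum_{i=1}^n x_iD_i\leq t\Big]
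=\PP\Big[\sum_{i=1}^n (x_i-t)E_i-tE_0\leq0\Big],\\
\G^\alpha(\x)&\coloneqq\inf\{t\geq0:K_t(\x)>\alpha\}.
\end{align*}
\end{definition}

This is the bound studied in~\cite{blm}. If $\G^\alpha(\x)>t$, then $K_t(\x)\leq\alpha$. For $t>0$, integrating out $E_0$ gives $K_t(\x)=\EE[\exp(-(\sum_i(x_i/t-1)E_i)_+)]$, so $K_t$ is positive and continuous in $\x$.

\section{Exponential Sums}
\label{sec:sums}

In this section we record how the law of a weighted sum of exponential variables responds to its coefficients. A small Gaussian term is added to make every density smooth and positive. Its size $\epsilon>0$ is fixed except where we explicitly let it vanish.

\begin{definition}
For a finite list of reals $\y=(y_1,\ldots,y_m)$, let $F_\y$ and $f_\y$ be the distribution function and the density of
\begin{equation*}
\epsilon Z+y_1E_1+\cdots+y_mE_m,
\end{equation*}
where $Z$ is standard normal, the $E_i$ are standard exponential, and all are independent. A subscript such as $\y,a,b$ denotes the list $\y$ with $a$ and $b$ appended. Primes denote derivatives in the argument $s$.
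\end{definition}

Reordering a list or appending a zero changes nothing. Both $f_\y$ and $F_\y$ are smooth and positive. They are also log-concave, because convolution and integration over a half-line preserve log-concavity~\cite{prekopa}. Finally, $F_\y(s)$ is non-increasing in each entry of $\y$.

\begin{proposition}
\label{prop:identities}
For every list $\y$ and all reals $a,b$,
\begin{gather}
F_\y=F_{\y,a}+af_{\y,a},\qquad f_\y=f_{\y,a}+af'_{\y,a},
\label{eq:remove}\\
F_{\y,a}-F_{\y,b}=bf_{\y,b}-af_{\y,a}=(b-a)f_{\y,a,b}.
\label{eq:swap}
\end{gather}
\end{proposition}

\begin{proof}
Appending $a$ divides the characteristic function at $\xi$ by $1-\mathrm{i}a\xi$, and the operator $g\mapsto g+ag'$ multiplies it by the same factor. This gives the second part of Equation~\ref{eq:remove}, and integration gives the first. Applying the first part to $F_\y$, once with $a$ and once with $b$, yields the left equality in Equation~\ref{eq:swap}. Subtracting $F_{\y,b}=F_{\y,a,b}+af_{\y,a,b}$ from $F_{\y,a}=F_{\y,a,b}+bf_{\y,a,b}$ yields the other.
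\end{proof}

\begin{proposition}
\label{prop:ratios}
Let $a\leq b$ and $c\leq d$. Then $f_{\y,b}/f_{\y,a}$ is non-decreasing in $s$, and
\begin{equation*}
f_{\y,a,c}\,f_{\y,b,d}\leq f_{\y,a,d}\,f_{\y,b,c},
\qquad
F_{\y,a,c}\,F_{\y,b,d}\leq F_{\y,a,d}\,F_{\y,b,c}.
\end{equation*}
\end{proposition}

\begin{proof}
A smooth positive log-concave $g$ satisfies $(g')^2-gg''\geq0$. With $g=f_{\y,a,b}$, Equation~\ref{eq:remove} shows that the ratio equals $(g+ag')/(g+bg')$. Its derivative is $(b-a)((g')^2-gg'')/(g+bg')^2\geq0$.

Next take $g=f_{\y,a,b,c,d}$ and put $B(u,v)\coloneqq g+(u+v)g'+uvg''$. Two applications of Equation~\ref{eq:remove} give $f_{\y,a,c}=B(b,d)$, and similarly for the other three densities. Hence
\begin{equation*}
f_{\y,a,d}f_{\y,b,c}-f_{\y,a,c}f_{\y,b,d}
=B(b,c)B(a,d)-B(b,d)B(a,c)
=(b-a)(d-c)\big((g')^2-gg''\big)\geq0.
\end{equation*}
The same calculation with $g=F_{\y,a,b,c,d}$ proves the last inequality.
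\end{proof}

\begin{proposition}
\label{prop:supermodular}
Fix $t>0$ and $c\geq0$, and define
\begin{equation*}
H_\epsilon(\y,s)\coloneqq\big(-\log F_{\y,-t}(s)-c\big)_+,
\qquad
H(\x)\coloneqq\big(-\log K_t(\x)-c\big)_+.
\end{equation*}
For lists of any fixed length, $H_\epsilon$ is non-decreasing and supermodular in $\y$, and it is non-increasing and convex in $s$. As $\epsilon\to0$, $H_\epsilon((x_1-t,\ldots,x_n-t),0)\to H(\x)$. In particular, $H$ is non-decreasing and supermodular.
\end{proposition}

\begin{proof}
The function $L(\y)\coloneqq-\log F_{\y,-t}(s)$ is non-decreasing, and it is supermodular by Proposition~\ref{prop:ratios}. Let $L_0,L_1,L_2,L_3$ be its values at $\y\wedge\tilde\y$, $\y$, $\tilde\y$ and $\y\vee\tilde\y$. Then $L_0\leq\min\{L_1,L_2\}$ and $L_3\geq L_1+L_2-L_0$. Since $\rho(u)\coloneqq(u-c)_+$ is non-decreasing and convex,
\begin{equation*}
\rho(L_0)+\rho(L_3)\geq\rho(L_0)+\rho(L_1+L_2-L_0)\geq\rho(L_1)+\rho(L_2).
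\end{equation*}
This proves supermodularity. The claims about $s$ hold because $F_{\y,-t}$ is increasing and log-concave. The limit holds because $\sum_i(x_i-t)E_i-tE_0$ has no atom at zero.
\end{proof}

\section{Two-point Marginals with Unequal Means}
\label{sec:two_point}

Throughout this section, $Y_1,\ldots,Y_m$ are independent, and $Y_i$ takes values in $\{l_i,h_i\}$, where
\begin{equation}
\label{eq:straddle}
l_i\leq0\leq h_i,\qquad l_i<h_i.
\end{equation}
The means $\nu_i\coloneqq\EE[Y_i]\in[l_i,h_i]$ are arbitrary. We write $\bnu=(\nu_1,\ldots,\nu_m)$ and let $T$ be a random threshold with density $f_\bnu$, independent of $\Y$. Our aim is to show that Gaffke's statistic, evaluated at $T$, is a p-value. To do so we describe the joint law of $(\Y,T)$ by a unit flow, along which the threshold only rises and the coordinates only fall.

For $0\leq k\leq m$, let $C_k\coloneqq\prod_{i\leq k}\{l_i,h_i\}$, and let $p_k(\y)$ be the probability that $(Y_1,\ldots,Y_k)=\y$. For $\y\in C_k$, let $\hat\y\coloneqq(\y,\nu_{k+1},\ldots,\nu_m)$. For $i\in[k]$, let $y_i^*$ be the element of $\{l_i,h_i\}$ other than $y_i$, and set $\tau_i(\y)\coloneqq1$ if $y_i=l_i$ and $\tau_i(\y)\coloneqq-1$ if $y_i=h_i$.

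\begin{definition}
\label{def:flow}
A \emph{$k$-flow} consists of smooth non-negative functions $W_\y$ and $J_{\y,i}$ on $\R$, indexed by $\y\in C_k$ and $i\in[k]$. We require that $J_{\y,i}$ be unchanged when $y_i$ is replaced by $y_i^*$, that $\sum_\y W_\y=1$, and that for every $\y\in C_k$,
\begin{align}
W_\y'&=\sum_{i=1}^k\tau_i(\y)J_{\y,i},
\label{eq:conserve}\\
p_k(\y)f_\bnu&=W_\y f_{\hat\y}+\sum_{i=1}^k\tau_i(\y)\,y_i^*\,J_{\y,i}\,f_{\hat\y,y_i^*}.
\label{eq:mass}
\end{align}
\end{definition}

One may read $W_\y(s)$ as the amount of fluid at vertex $\y$ at time $s$, and $J_{\y,i}(s)$ as the current running down the edge in direction $i$. Equation~\ref{eq:conserve} then says that fluid is conserved.

\begin{proposition}
\label{prop:flow}
A $k$-flow exists for each $0\leq k\leq m$.
\end{proposition}

\begin{proof}
For $k=0$ there is a single vertex, with $\hat\y=\bnu$, and we take $W=1$.

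Suppose that a $k$-flow is given, with $k<m$. Write $l,\nu,h$ for $l_{k+1},\nu_{k+1},h_{k+1}$, and let $r_h\coloneqq(\nu-l)/(h-l)$ and $r_l\coloneqq1-r_h$ be the probabilities of the two values of $Y_{k+1}$. Fix $\y\in C_k$ and abbreviate $W=W_\y$, $J_i=J_{\y,i}$ and $\tau_i=\tau_i(\y)$. We write $f[a,b,\ldots]$ for the density belonging to the list $(\y,\nu_{k+2},\ldots,\nu_m,a,b,\ldots)$, so that $f_{\hat\y}=f[\nu]$.

For $(u,v)$ equal to $(h,l)$ or $(l,h)$, and for each real $c$, define a function of $s$ by
\begin{equation}
\label{eq:theta}
\theta_{u,c}\coloneqq r_u\frac{f[\nu,v,c]}{f[u,v,c]}.
\end{equation}
Equation~\ref{eq:swap} gives $(h-l)f[l,h,c]=(\nu-l)f[l,\nu,c]+(h-\nu)f[\nu,h,c]$. Thus $\theta_{h,c}$ and $\theta_{l,c}$ are non-negative and sum to one. Put
\begin{equation*}
I_u\coloneqq-\theta_{u,0}'\,W+\sum_{i=1}^k\tau_i\,(\theta_{u,y_i^*}-\theta_{u,0})\,J_i,
\end{equation*}
so that $I_l=-I_h$. Since $\nu\leq h$, Proposition~\ref{prop:ratios} shows that $\theta_{h,c}$ is non-increasing in $s$ and non-decreasing in $c$. By Condition~\ref{eq:straddle}, $\tau_iy_i^*\geq0$. Every term of $I_h$ is therefore non-negative. We define
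\begin{equation*}
W_{(\y,u)}\coloneqq\theta_{u,0}W,\qquad
J_{(\y,u),i}\coloneqq\theta_{u,y_i^*}J_i\quad(i\leq k),\qquad
J_{(\y,u),k+1}\coloneqq I_h.
\end{equation*}
These functions are smooth and non-negative, and the new $W$'s sum to one. The lists that define $\theta_{u,y_i^*}$ contain both $l_i$ and $h_i$, so each current is the same at both ends of its edge. Note also that $\tau_{k+1}(\y,u)J_{(\y,u),k+1}=-I_u$ for both values of $u$.

Equation~\ref{eq:conserve} holds at $(\y,u)$ because
\begin{equation*}
(\theta_{u,0}W)'=\theta_{u,0}'W+\theta_{u,0}\sum_{i=1}^k\tau_iJ_i
=\sum_{i=1}^k\tau_i\theta_{u,y_i^*}J_i-I_u.
\end{equation*}
The right side of Equation~\ref{eq:mass} at $(\y,u)$ is
\begin{equation}
\label{eq:new_mass}
\theta_{u,0}Wf[u]+\sum_{i=1}^k\tau_iy_i^*\theta_{u,y_i^*}J_if[u,y_i^*]-vI_uf[u,v].
\end{equation}
We expand $I_u$ and collect terms. By Equations~\ref{eq:remove} and~\ref{eq:theta}, the coefficient of $W$ is
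\begin{align*}
\theta_{u,0}f[u]+v\theta_{u,0}'f[u,v]
&=\theta_{u,0}f[u,v]+v\big(\theta_{u,0}f[u,v]\big)'\\
&=r_u\big(f[\nu,v]+vf[\nu,v]'\big)=r_uf[\nu].
\end{align*}
By Equations~\ref{eq:swap} and~\ref{eq:theta}, the coefficient of $\tau_iJ_i$ is, with $c=y_i^*$,
\begin{align*}
\theta_{u,c}\big(cf[u,c]-vf[u,v]\big)+v\theta_{u,0}f[u,v]
&=\theta_{u,c}(c-v)f[u,v,c]+r_uvf[\nu,v]\\
&=r_u\big((c-v)f[\nu,v,c]+vf[\nu,v]\big)=r_ucf[\nu,c].
\end{align*}
Expression~\ref{eq:new_mass} is thus $r_u$ times the right side of Equation~\ref{eq:mass} at $\y$. It equals $r_up_k(\y)f_\bnu=p_{k+1}(\y,u)f_\bnu$, as required.
\end{proof}

\begin{theorem}
\label{thm:calibration}
Let $\Y$ and $T$ be as above, and let $t>0$ satisfy $-t\leq l_i$ for all $i\in[m]$. Then for every $\alpha\in(0,1)$,
\begin{equation*}
\PP\big[F_{\Y,-t}(T)\leq\alpha\big]\leq\alpha.
\end{equation*}
\end{theorem}

\begin{proof}
For $\y\in C_m$, let $q(\y)$ be the unique solution of $F_{\y,-t}(q)=\alpha$. Then $q$ is non-decreasing in $\y$, and the probability in question is $\sum_\y p_m(\y)F_\bnu(q(\y))$.

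Take an $m$-flow. An edge $\gamma$ of $C_m$ in direction $i$ has an upper end $\gamma^+$, whose $i$th entry is $h_i$, and a lower end $\gamma^-$. Let $J_\gamma$ be its current and $F_\gamma\coloneqq F_{\gamma^+,l_i}=F_{\gamma^-,h_i}$. Fix $s_0<\min_\y q(\y)$. We integrate Equation~\ref{eq:conserve} from $s_0$ to $q(\y)$ and sum over $\y$. Each edge occurs twice, with opposite signs, so
\begin{equation}
\label{eq:unit}
\sum_\y W_\y(q(\y))+\sum_\gamma\int_{q(\gamma^-)}^{q(\gamma^+)}J_\gamma\,ds=\sum_\y W_\y(s_0)=1.
\end{equation}
All terms on the left are non-negative.

By Equation~\ref{eq:remove}, $y_i^*f_{\y,y_i^*}=F_\y-F_{\y,y_i^*}$. Combining Equations~\ref{eq:conserve} and~\ref{eq:mass} therefore gives
\begin{equation*}
p_m(\y)f_\bnu=(W_\y F_\y)'-\sum_{i=1}^m\tau_i(\y)J_{\y,i}F_{\y,y_i^*}.
\end{equation*}
Integrating and summing as before, and discarding the term $-\sum_\y W_\y(s_0)F_\y(s_0)$, we obtain
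\begin{equation*}
\sum_\y p_m(\y)F_\bnu(q(\y))-F_\bnu(s_0)
\leq\sum_\y W_\y(q(\y))F_\y(q(\y))
+\sum_\gamma\int_{q(\gamma^-)}^{q(\gamma^+)}J_\gamma F_\gamma\,ds.
\end{equation*}
Here $F_\y(q(\y))\leq F_{\y,-t}(q(\y))=\alpha$. Likewise, since $-t\leq l_i$, we have $F_\gamma(s)\leq F_{\gamma^+,-t}(s)\leq\alpha$ for $s\leq q(\gamma^+)$. By Equation~\ref{eq:unit}, the right side is at most $\alpha$. It remains to let $s_0\to-\infty$.
\end{proof}

\begin{remark}
When all the $\nu_i$ vanish, $T$ is a centered normal variable with variance $\epsilon^2$. Letting $\epsilon\to0$ then gives the two-point case of the theorem of Vlassis and Thomas, and the general case follows by the mixture argument below. When the $\nu_i$ merely sum to zero, $T$ remains random in the limit, but it still has mean zero. That is all the next section needs.
\end{remark}

\section{Gaffke's Bound}

We now prove the main result. It says that the negative logarithm of Gaffke's p-value is no larger than a standard exponential variable in the increasing convex order. We treat product laws first.

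\begin{proposition}
\label{prop:product}
Let $Q\in\Qind$ and $t\in(0,\infty)$ satisfy $\muavg[Q]\leq t$. Then for every $c\geq0$,
\begin{equation}
\label{eq:icx}
\EE_Q\big[(-\log K_t(\X)-c)_+\big]\leq e^{-c}.
\end{equation}
\end{proposition}

\begin{proof}
Every non-degenerate law $P$ with finite mean $\mu$ is a mixture of laws with mean $\mu$ and at most two support points. Indeed, with $d\coloneqq\int(b-\mu)_+P(db)$,
\begin{equation*}
P=P[\{\mu\}]\delta_\mu+\iint_{a<\mu<b}
\Big(\frac{b-\mu}{b-a}\delta_a+\frac{\mu-a}{b-a}\delta_b\Big)\frac{b-a}{d}\,P(da)P(db).
\end{equation*}
Applying this to each marginal, we may assume that each $X_i$ takes at most two values. Put $Y_i\coloneqq X_i-t$. By Proposition~\ref{prop:supermodular} and Fatou's lemma, it suffices to show that $\EE[H_\epsilon(\Y,0)]\leq e^{-c}$ for every $\epsilon>0$.

We next arrange for Condition~\ref{eq:straddle}. Suppose that some $Y_i$ takes two non-zero values $a$ and $b$ of the same sign, with probabilities $p$ and $1-p$. Zeros in a list have no effect, so we may regard $Y_i$ as a pair of entries that equals $(a,0)$ or $(0,b)$. Replace this pair by two independent entries having the same marginals. With the remaining entries held fixed and suppressed from the notation, the expectation of $H_\epsilon(\cdot,0)$ changes by
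\begin{equation*}
p(1-p)\big[H_\epsilon((a,b),0)+H_\epsilon((0,0),0)-H_\epsilon((a,0),0)-H_\epsilon((0,b),0)\big].
\end{equation*}
This is non-negative by supermodularity, because $ab>0$.

After all such replacements we have a list $\tilde\Y$ of independent variables with $\EE[H_\epsilon(\Y,0)]\leq\EE[H_\epsilon(\tilde\Y,0)]$. Each of them takes values in a set $\{l_i,h_i\}$ that satisfies Condition~\ref{eq:straddle} and $-t\leq l_i$. For a constant entry, one of the two values simply has probability zero. The sum of the means has not changed, so the threshold $T$ associated with $\tilde\Y$ has $\EE[T]=n(\muavg[Q]-t)\leq0$. Because $H_\epsilon$ is non-increasing and convex in $s$, and $T$ is independent of $\tilde\Y$,
\begin{equation*}
\begin{array}{rcll}
\EE[H_\epsilon(\tilde\Y,0)]&\leq&\EE[H_\epsilon(\tilde\Y,T)]&\text{Jensen's inequality}\\[3pt]
&=&\displaystyle\int_c^\infty\PP\big[F_{\tilde\Y,-t}(T)<e^{-u}\big]\,du&\\[9pt]
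&\leq&e^{-c}&\text{Theorem~\ref{thm:calibration}.}
\end{array}
\end{equation*}
\end{proof}

\begin{theorem}
\label{thm:main}
Let $n\geq1$. Inequality~\ref{eq:icx} holds for every $Q\in\Qnsd$, every $t\in(0,\infty)$ with $\muavg[Q]\leq t$, and every $c\geq0$. Consequently, for every $\alpha\in(0,1)$ and $Q\in\Qnsd$,
\begin{equation*}
Q\big[\G^{\alpha/e}(\X)>\muavg[Q]\big]\leq\alpha,
\end{equation*}
i.e.\ $\G^{\alpha/e}$ is a $\Qnsd$-valid $\alpha$-LCB on $\muavg$.
\end{theorem}

\begin{proof}
Let $H$ be as in Proposition~\ref{prop:supermodular}. For $B>0$, the function $H_B(\x)\coloneqq H(\x\wedge(B,\ldots,B))$ is bounded, continuous and supermodular, and it increases to $H$ as $B\to\infty$. By Definition~\ref{def:nsd} and Proposition~\ref{prop:product},
\begin{equation*}
\EE_Q[H_B(\X)]\leq\EE_{Q^\perp}[H_B(\X)]\leq e^{-c}.
\end{equation*}
Monotone convergence proves the first claim.

The second claim is trivial when $\muavg[Q]=\infty$. When $\muavg[Q]=0$, both $\X$ and the bound vanish almost surely. Otherwise take $t=\muavg[Q]$ and $c=\log(1/\alpha)$. If $\G^{\alpha/e}(\x)>t$, then $K_t(\x)\leq\alpha/e$, and so $H(\x)\geq1$. By Markov's inequality this has probability at most $e^{-c}=\alpha$.
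\end{proof}

Applying a non-decreasing continuous map to each coordinate preserves supermodularity, and so does applying a non-increasing one to each. The class $\Qnsd$ is therefore closed under both operations, which gives the following at once.

\begin{corollary}
\label{cor:applications}
Fix $\alpha\in(0,1)$. Each of the following inequalities holds with probability at least $1-\alpha$.
\begin{itemize}
\item If the law of $\X$ is NSD and $w_1,\ldots,w_n>0$ are constants, then
$\G^{\alpha/e}(nw_1X_1,\ldots,nw_nX_n)\leq\sum_iw_i\EE[X_i]$.
\item If $\X$ has an NSD law $Q$ on $[0,1]^n$, then
$\muavg[Q]\leq1-\G^{\alpha/e}(1-X_1,\ldots,1-X_n)$.
\item If a population with values $a_1,\ldots,a_n\geq0$ is sampled with NSD inclusion indicators $\xi_i$ and inclusion probabilities $p_i>0$, then
$\G^{\alpha/e}(a_1\xi_1/p_1,\ldots,a_n\xi_n/p_n)\leq\frac1n\sum_ia_i$.
\end{itemize}
\end{corollary}

The last case covers Poisson, simple random and stratified random sampling~\cite{jp}, as well as Sampford and Pareto sampling~\cite{bj}, all of which have negatively associated indicators.

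\begin{remark}
The factor $e$ enters only through Markov's inequality. For $\lambda\in(0,1)$, the function $u\mapsto\lambda e^{(1-\lambda)u}$ on $\R_+$ is a constant plus a non-negative mixture of the hinges $(u-c)_+$. Its mean under the standard exponential law is one. Under the hypotheses of Theorem~\ref{thm:main} we thus have $\EE_Q[\lambda K_t(\X)^{\lambda-1}]\leq1$. These standard conversions of Gaffke's p-value into an e-value need no correction at all.
\end{remark}

\section{Optimality}

This section asks what could be gained by changing the calibration, the sample order, the constant, or the model in Theorem~\ref{thm:main}. We begin with the calibration. Let $D_\beta^*$ be the total preorder induced by $\G^\beta$. The nested bound of~\cite{blm} for this order is
\begin{equation*}
\mathcal{N}^\alpha_\pi(\x;\mathcal{Q},D_\beta^*)\coloneqq
\inf\big\{\pi[Q]:Q\in\mathcal{Q},\ Q[\G^\beta(\X)\geq\G^\beta(\x)]>\alpha\big\}.
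\end{equation*}
As shown there, no $\mathcal{Q}$-valid $\alpha$-LCB on $\pi$ that is consistent with $D_\beta^*$ exceeds it at any sample. The homogeneous-sample argument of that paper now applies to the larger model.

\begin{corollary}
\label{cor:nested}
Let $\Qind\subseteq\mathcal{Q}\subseteq\Qnsd$, and let $\pi$ be any parameter with $\muavg\leq\pi\leq\mumax$. For all $\alpha\in(0,1)$ and $\x\in\R_+^n$,
\begin{equation*}
\G^{\alpha/e}(\x)\leq\mathcal{N}^\alpha_\pi(\x;\mathcal{Q},D^*_{\alpha/e})\leq e^{1/n}\G^{\alpha/e}(\x).
\end{equation*}
\end{corollary}

\begin{proof}
Put $\beta=\alpha/e$. If $\pi[Q]<\G^\beta(\x)$, then $Q[\G^\beta(\X)\geq\G^\beta(\x)]\leq\alpha$ by Theorem~\ref{thm:main}. This proves the left inequality. Since $1-D_0$ has distribution function $u^n$, we have $\G^\beta(s,\ldots,s)=s\beta^{1/n}$. Choose $s=\beta^{-1/n}\G^\beta(\x)$. For $p\in(\alpha^{1/n},1]$, the law $((1-p)\delta_0+p\delta_s)^{\otimes n}$ gives the sample $(s,\ldots,s)$ probability greater than $\alpha$ and has parameter $ps$. Letting $p$ decrease to $\alpha^{1/n}$ proves the right inequality.
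\end{proof}

To compare different orders, we measure how far a bound lies below the sample mean $\bar X$ on i.i.d.\ data. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and define
\begin{equation*}
z_\alpha\coloneqq\bar\Phi^{-1}(\alpha),
\qquad
c_\alpha\coloneqq\phi(z_\alpha)/\alpha=\EE[Z\mid Z>z_\alpha].
\end{equation*}
In the next three statements, $P$ is a fixed law on $\R_+$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The first statement is known for bounded $P$~\cite{ming}, and we include its short proof.

\begin{proposition}
\label{prop:clt}
For each $\beta\in(0,1)$, $\sqrt n(\bar X-\G^\beta(\X))/\sigma\to z_\beta$ in probability under $P^{\otimes n}$.
\end{proposition}

\begin{proof}
Fix a real $c$ and put $t_n\coloneqq\bar X-c\sigma/\sqrt n$. Along almost every sample sequence, $t_n\to\mu>0$, $\frac1n\sum_i(X_i-t_n)^2\to\sigma^2$, and $\max_{i\leq n}X_i/\sqrt n\to0$. Lindeberg's theorem, applied to the exponential variables with the sample fixed, gives
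\begin{equation*}
K_{t_n}(\X)=\PP\Big[\sum_{i=1}^n(X_i-t_n)(E_i-1)-t_nE_0\leq-c\sigma\sqrt n\ \Big|\ \X\Big]\to\bar\Phi(c).
\end{equation*}
Hence eventually $\G^\beta(\X)\geq t_n$ if $c>z_\beta$, and $\G^\beta(\X)\leq t_n$ if $c<z_\beta$.
\end{proof}

\begin{proposition}
\label{prop:least_favorable}
Let $\alpha\in(0,1)$ and $c<c_\alpha$. For all large $n$ there is an exchangeable $Q_n\in\Qnsd$ with marginals $P$, such that the densities $dQ_n/dP^{\otimes n}$ are uniformly bounded and
\begin{equation*}
\lim_{n\to\infty}Q_n\big[\bar X>\mu+c\sigma/\sqrt n\big]>\alpha.
\end{equation*}
\end{proposition}

\begin{proof}
We first build the limiting law by contracting a normal tail toward its mean. Choose a smooth compactly supported $\chi$ with $0\leq\chi<1$ such that
\begin{equation*}
w\coloneqq\int\chi\phi>\alpha,\qquad b\coloneqq\frac1w\int z\chi(z)\phi(z)\,dz>c.
\end{equation*}
This is possible by approximating the indicator of $(a,\infty)$, with $a$ slightly below $z_\alpha$. Let $V$ have density $\chi\phi/w$. Take $\eta\in(0,1)$ so small that $\tilde V\coloneqq(1-\eta)b+\eta V$ always exceeds $c$, and let $\rho$ be the density of $\tilde V$. Then $r\coloneqq(1-\chi)\phi+w\rho$ is a probability density, $\int_c^\infty r>\alpha$, and $r/\phi$ is bounded above and bounded away from zero. The function
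\begin{equation*}
\Gamma(z)\coloneqq w\big(\EE[(V-z)_+]-\EE[(\tilde V-z)_+]\big)
\end{equation*}
is smooth, has compact support, and is non-negative by convexity. It satisfies $\Gamma''=\phi-r$. Put $g\coloneqq\Gamma/\phi\geq0$ and
\begin{equation*}
\Psi(z,u)\coloneqq(z^2-u)g(z)-2uzg'(z)+u^2g''(z).
\end{equation*}
Then $\Psi(\cdot,1)=(g\phi)''/\phi=1-r/\phi$, whose supremum is less than one. We can therefore choose a smooth compactly supported $\kappa:\R\to[0,1]$ with $\kappa(1)=1$ and $\sup_{z,u}\kappa(u)\Psi(z,u)<1$.

Next, for a large constant $B$, let $v(x)$ be $\min\{x,B\}$ standardized to have mean zero and variance one under $P$. This function is bounded and non-decreasing. Write $v_i=v(x_i)$, $S=n^{-1/2}\sum_iv_i$ and $U=n^{-1}\sum_iv_i^2$. Let $S_{ij}$ and $U_{ij}$ be the same expressions with the terms $i$ and $j$ omitted from the sums. Summing over ordered pairs, define
\begin{equation*}
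d_n(\x)\coloneqq1-\frac1n\sum_{i\neq j}v_iv_j\,g(S_{ij})\kappa(U_{ij}).
\end{equation*}
Taylor's theorem gives, uniformly in $\x$, and with the right side evaluated at $S$ and $U$,
\begin{equation*}
g(S_{ij})\kappa(U_{ij})=g\kappa-\frac{v_i+v_j}{\sqrt n}g'\kappa+\frac{(v_i+v_j)^2}{2n}g''\kappa-\frac{v_i^2+v_j^2}{n}g\kappa'+O(n^{-3/2}).
\end{equation*}
Multiply by $v_iv_j/n$ and sum. Up to errors $O((1+|S|)/\sqrt n)$, the coefficients of $g\kappa$, $g'\kappa$, $g''\kappa$ and $g\kappa'$ are $S^2-U$, $-2US$, $U^2$ and $0$. As $g$ has compact support,
\begin{equation}
\label{eq:density}
d_n=1-\kappa(U)\Psi(S,U)+O(n^{-1/2})
\end{equation}
uniformly in $\x$. So $d_n$ is positive and uniformly bounded for large $n$.

Let $Q_n\coloneqq d_nP^{\otimes n}$. The $(i,j)$ term of $d_n$ integrates to zero over $x_i$ alone and over $x_j$ alone. Hence $Q_n$ is an exchangeable probability law with marginals $P$. Let $H$ be bounded, continuous and supermodular, and view it as a function of $(x_i,x_j)$ with the other coordinates fixed. If $A,A',C,C'$ are independent with law $P$, then $4\EE[v(A)v(C)H(A,C)]$ equals
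\begin{equation*}
\EE\big[(v(A)-v(A'))(v(C)-v(C'))\big(H(A,C)-H(A',C)-H(A,C')+H(A',C')\big)\big].
\end{equation*}
The integrand is non-negative. Since $g(S_{ij})\kappa(U_{ij})$ is non-negative and does not involve $x_i$ or $x_j$, it follows that $\EE_{Q_n}[H]\leq\EE_{P^{\otimes n}}[H]$. Thus $Q_n\in\Qnsd$.

Finally, under $P^{\otimes n}$ we have $U\to1$ in probability, and $(S,\sqrt n(\bar X-\mu)/\sigma)$ converges in law to a jointly normal pair $(Z_1,Z_2)$ with standard marginals. By Equation~\ref{eq:density}, the probability in the statement tends to $\EE[(r/\phi)(Z_1)\mathbf{1}\{Z_2>c\}]$. As $B\to\infty$ the correlation of the pair tends to one, and this expectation tends to $\int_c^\infty r>\alpha$. Any sufficiently large $B$ completes the construction.
\end{proof}

\begin{theorem}
\label{thm:any_order}
Fix $\alpha\in(0,1)$. For each $n$, let $\psi_n$ be any $\Qnsd$-valid $\alpha$-LCB on $\mumax$ or on $\muavg$. If a constant $c$ satisfies
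\begin{equation*}
P^{\otimes n}\big[\psi_n(\X)\geq\bar X-c\sigma/\sqrt n\big]\to1,
\end{equation*}
then $c\geq c_\alpha$.
\end{theorem}

\begin{proof}
Suppose that $c<c_\alpha$, and take $Q_n$ from Proposition~\ref{prop:least_favorable}. Both parameters equal $\mu$ under $Q_n$. Because the densities are uniformly bounded, the displayed event also has $Q_n$-probability tending to one. Therefore
\begin{equation*}
\liminf_{n\to\infty}Q_n[\psi_n(\X)>\mu]\geq\lim_{n\to\infty}Q_n\big[\bar X>\mu+c\sigma/\sqrt n\big]>\alpha,
\end{equation*}
which contradicts validity.
\end{proof}

Theorem~\ref{thm:any_order} assumes nothing about the order induced by $\psi_n$. Table~\ref{tab:multipliers} compares its limit with the multiplier $z_{\alpha/e}$ that Gaffke's bound attains by Proposition~\ref{prop:clt}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $0.10$ & $0.05$ & $0.025$ & $0.01$\\
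\midrule
Lower limit for every $\Qnsd$-valid bound, $c_\alpha$ & $1.755$ & $2.063$ & $2.338$ & $2.665$\\
Bound of Theorem~\ref{thm:main}, $z_{\alpha/e}$ & $1.789$ & $2.088$ & $2.358$ & $2.680$\\
Chernoff multiplier, $\sqrt{2\log(1/\alpha)}$ & $2.146$ & $2.448$ & $2.716$ & $3.035$\\
\bottomrule
\end{tabular}
\caption{Asymptotic distance below the sample mean, in standard errors.}
\label{tab:multipliers}
\end{table}

\begin{corollary}
\label{cor:sharp}
Let $\alpha\in(0,1)$ and $C\geq1$. If $\G^{\alpha/C}$ is a $\Qnsd$-valid $\alpha$-LCB on $\mumax$ for every $n$, then $C\geq\alpha/\bar\Phi(c_\alpha)$. This lower bound tends to $e$ as $\alpha\to0$. Hence Theorem~\ref{thm:main} fails if $e$ is replaced by any smaller constant.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:clt} and Theorem~\ref{thm:any_order} give $z_{\alpha/C}\geq c_\alpha$, which is the first claim. As $\alpha\to0$, the expansion of Mills' ratio gives $c_\alpha=z_\alpha+z_\alpha^{-1}+O(z_\alpha^{-3})$. Thus $\bar\Phi(z_\alpha)/\bar\Phi(c_\alpha)\sim\exp((c_\alpha^2-z_\alpha^2)/2)\to e$.
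\end{proof}

It remains to consider the model. A law $Q$ is \emph{negatively orthant dependent} if $Q[A]\leq Q^\perp[A]$ for every set $A$ of the form $\{\x:x_i>a_i\text{ for all }i\}$ or $\{\x:x_i\leq a_i\text{ for all }i\}$. The indicators of these sets are bounded limits of continuous supermodular functions, so every NSD law has this property. The property alone is not enough.

\begin{proposition}
\label{prop:orthant}
For every $C<\infty$ there exist $n$, $\beta\in(0,1)$ and a negatively orthant dependent law $Q$ on $\{0,1\}^n$, with all marginal means equal to $1/2$, such that $Q[\G^\beta(\X)>1/2]>C\beta$.
\end{proposition}

\begin{proof}
Let $n$ be a large multiple of four, and put
\begin{equation*}
b\coloneqq2^{-n}\binom{n}{n/4},\qquad b'\coloneqq2^{-n/2}\binom{n/2}{n/4},\qquad w\coloneqq\frac{b}{5b'}.
\end{equation*}
Then $b'$ is of order $n^{-1/2}$, while $b$ and $w$ are exponentially small. Under $Q$, let the number of ones be $3n/4$, $n/2$ or $n/4$ with probabilities $w$, $1-2w$ and $w$, and let their positions be uniformly random. The law is unchanged when zeros and ones are exchanged. So its marginal means are $1/2$, and it suffices to show that any $j\geq2$ coordinates are all one with probability at most $2^{-j}$.

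Let $a_j(k)\coloneqq2^j\binom kj/\binom nj$. Since $a_j(n/4)\leq1$, it is enough to verify that
\begin{equation*}
w\,a_j(3n/4)\leq(1-2w)\big(1-a_j(n/2)\big).
\end{equation*}
For $2\leq j\leq2\sqrt n$, the left side is at most $w(3/2)^{2\sqrt n}$ and the right side is at least $(1-2w)/(n-1)$. For $j>2\sqrt n$, we have $a_j(n/2)\leq e^{-j(j-1)/(2n)}\leq1/2$. The ratio of successive terms shows that $a_j(3n/4)$ is largest at $j=n/2$, where it equals $b'/b$, so the left side is at most $1/5$. In both ranges the inequality holds for large $n$.

At a sample with $3n/4$ ones, $K_{1/2}$ is the probability that a binomial variable with parameters $n$ and $1/2$ is at least $3n/4$. Comparison with a geometric series bounds this by $3b/2$. With $\beta\coloneqq2b$, continuity of $K_t$ in $t$ gives $\G^\beta>1/2$ at such samples. They have total probability $w$, and $w/\beta=1/(10b')\to\infty$.
\end{proof}

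\section{Conclusion}

After its level is divided by $e$, Gaffke's bound is valid for the average marginal mean of every NSD law on $\R_+^n$. Within that model the constant is the best possible uniformly in $n$ and $\alpha$, and the bound is conditionally optimal up to a factor $e^{1/n}$. At the usual levels, no other order can reduce its asymptotic margin on finite-variance i.i.d.\ data by more than two percent. These optimality statements concern the full NSD class. We have not determined the best constant for the smaller classes of negatively associated laws and of product laws with unequal means, and a bound designed for one particular sampling scheme can be sharper than ours.

\section{Disclosure}

This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}

\bibitem{bs} J.-D. Bancal and P. Sekatski. Simple Buehler-optimal confidence intervals on the average success probability of independent Bernoulli trials. arXiv:2212.12558.

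\bibitem{bentkus} V. Bentkus. On Hoeffding's inequalities. \emph{Annals of Probability}, 32:1650--1673, 2004.

\bibitem{blm} G. Bissias and E. Learned-Miller. On the order-conditional optimality of Gaffke's bound. arXiv:2607.22971, 2026.

\bibitem{bj} P. Br\"and\'en and J. Jonasson. Negative dependence in sampling. \emph{Scandinavian Journal of Statistics}, 39:830--838, 2012.

\bibitem{buehler} R. J. Buehler. Confidence intervals for the product of two binomial parameters. \emph{Journal of the American Statistical Association}, 52:482--493, 1957.

\bibitem{crw} Z. Chi, A. Ramdas and R. Wang. Multiple testing under negative dependence. \emph{Bernoulli}, 31, 2025.

\bibitem{cv} T. C. Christofides and E. Vaggelatou. A connection between supermodular ordering and positive/negative association. \emph{Journal of Multivariate Analysis}, 88:138--151, 2004.

\bibitem{gaffke} N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics}, 14:451--467, 2005.

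\bibitem{hoeffding} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem{hu} T. Hu. Negatively superadditive dependence of random variables with applications. \emph{Chinese Journal of Applied Probability and Statistics}, 16:133--144, 2000.

\bibitem{jp} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11:286--295, 1983.

\bibitem{karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem{lmt} E. Learned-Miller and P. S. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

\bibitem{mtr} D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

\bibitem{mt} L. Mattner and C. Tasto. Confidence intervals for average success probabilities. arXiv:1403.0229, 2014.

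\bibitem{ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

\bibitem{spacings} \emph{Nonasymptotic confidence intervals for finite population means using spacings}. arXiv:2612.27913, 2026.

\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{shao} Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{Journal of Theoretical Probability}, 13:343--356, 2000.

\bibitem{sr} S. Shekhar and A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423, 2026.

\bibitem{vt} N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

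\bibitem{vw} V. Vovk and R. Wang. Combining p-values via averaging. \emph{Biometrika}, 107:791--808, 2020.

\end{thebibliography}

\end{document}
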